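\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,times}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.08in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}

\title{How Does Curvature Help Accelerated Frank Wolfe?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the accelerated Frank Wolfe (AFW) method of Li, Couti\~no, Giannakis and Leus attains an accelerated rate on an active $\ell_2$ norm ball constraint. The proof evaluates one telescoping inequality at two points. A point outside the ball shows that the accumulated gradient soon becomes long. From then on, the curvature of the ball cancels the error of every iteration, and evaluation at the minimizer gives the rate. The bound has explicit constants and improves $\cO(\frac{\ln k}{k^2})$ to $\cO(\frac{1}{k^2})$. The same inequality yields the extensions to $\ell_p$ norm balls.
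\end{abstract}

\section{Introduction}

This paper concerns projection-free methods for the problem
\begin{align}\label{eq.prob}
	\min_{\bx \in \cX} f(\bx)
\end{align}
with a smooth convex objective $f$ and a compact convex set $\cX \subset \mathbb{R}^d$. Throughout, $\bx^*$ is a fixed solution of \eqref{eq.prob}. The Frank Wolfe (FW) method \citep{frank1956} accesses $\cX$ only by minimizing linear functions over it. Its error after $k$ such steps is $\cO(\frac{1}{k})$, which cannot be improved on general sets \citep{jaggi2013,lan2013}.

\citet{li2020} showed that momentum overcomes this barrier on some sets. Their main result (Theorem 3 there) concerns the accelerated Frank Wolfe (AFW) method on an $\ell_2$ norm ball of diameter $D$. If $\nabla f$ is $L$-Lipschitz and $\|\nabla f(\bx^*)\|^2 \geq G > 0$, then
\begin{align}\label{eq.old}
	f(\bx_k) - f(\bx^*) = \cO \bigg( \min \Big\{ \frac{LD^2 T + C \ln k}{k^2}, \frac{LD^2}{k} \Big\} \bigg)
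\end{align}
for constants $C$ and $T$ determined by $L$, $D$ and $G$. Their proof is organized in nine lemmas. It builds an estimate sequence, derives an $\cO(\frac{1}{k})$ rate, and transfers this rate in turn to the query points, their gradients, the averaged gradients, and the solutions of the linear subproblems. We show that all these transfers can be skipped.

\subsection{Related works}

\textit{FW with averaging.} Up to a shift in the step size, AFW is the primal-dual averaging method of \citet{lan2013}, whose error bound involves the distances between consecutive subproblem solutions. Apart from \citep{li2020}, the closest work is \citep{rector2019}. It bounds these distances on strongly convex sets, and obtains an $\cO(\frac{1}{k^2})$ rate with high probability after a random perturbation of the objective. For gradients bounded away from zero on $\cX$, faster rates with preset step sizes are known for a variant that does not average gradients \citep{kerdreux2021}, and for FW itself \citep{wirth2023}. These results do not imply \eqref{eq.old}, for which an \textit{average} of unperturbed gradients must be kept away from zero.

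\textit{Curved constraint sets.} A linear function grows quadratically away from its minimizer over a strongly convex set. This classical fact underlies the fast rates of FW in \citep{levitin1966,dunn1979,garber2015}. In online learning, it is applied to accumulated gradients to show that follow-the-leader has small regret on curved sets, provided that those sums are long \citep{huang2017,molinaro2020}. We use curvature in the same way, but have to prove that the sums are long.

\textit{Nesterov momentum.} Accelerated gradient methods (AGM) cancel the smoothness error of an iteration against a strongly convex regularizer \citep{nesterov2004}. With the squared gauge of $\cX$ as the regularizer, this leads to accelerated FW type methods different from AFW \citep{abernethy2018,wang2018}. Our Lemma \ref{lem.main} is the standard computation behind such analyses, and behind those of \citet{lan2013} and \citet{li2020}. Testing a lower bound of $f$ after a gradient step is also a known device, used in the proof of \citep[Theorem 2.1.5]{nesterov2004}.

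\subsection{Our contributions}

We prove \eqref{eq.old} for the same algorithm under the same assumptions, and without the $\ln k$ term. Two observations make the proof short. i) The analysis of \citet{li2020} discards a nonnegative inner product, in step (b) of the proof of their Lemma 2. On a ball, this term cancels the whole error of an iteration once the accumulated gradient has norm at least $LD$. ii) The inequality that gives the rate also holds at infeasible points, and one such point shows that this norm threshold is soon reached. To our knowledge, these observations have not been combined before.

The complete argument is in Appendices \ref{apdx.lemma} and \ref{apdx.thm}. It uses only convexity and the quadratic upper bound of a smooth function, and it never shows that a sequence of vectors converges. Separately, we recover the $\ell_p$ norm ball results of \citet{li2020}, and remove their condition on the entries of $\nabla f(\bx^*)$ when $1<p<6$.

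\textbf{Notation.} Vectors are written in bold, $\langle \cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is its norm. The optimality error is $h_k := f(\bx_k) - f(\bx^*)$.

\section{Preliminaries}

We work under the following standing assumptions, with $L, D>0$.

\begin{assumption}\label{as.1}
	(Smoothness.) The gradient of $f:\mathbb{R}^d \to \mathbb{R}$ is $L$-Lipschitz on $\mathbb{R}^d$.
\end{assumption}
\begin{assumption}\label{as.2}
	(Convexity.) The function $f$ is convex on $\mathbb{R}^d$.
\end{assumption}
\begin{assumption}\label{as.3}
	(Constraint Set.) The set $\cX$ is compact and convex, and its diameter is at most $D$.
\end{assumption}

Assumptions \ref{as.1} and \ref{as.2} give the familiar bounds
\begin{align}\label{eq.sandwich}
	0 \leq f(\bx) - f(\by) - \langle \nabla f(\by), \bx - \by \rangle \leq \frac{L}{2}\|\bx - \by\|^2, \quad \forall\, \bx,\by \in \mathbb{R}^d.
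\end{align}

\begin{algorithm}[h]
	\caption{AFW \citep{li2020}, with $\delta_k = \frac{2}{k+3}$}\label{alg.afw}
	\begin{algorithmic}[1]
		\State \textbf{Initialize:} $\bv_0 = \bx_0 \in \cX$, $\bth_0 = \mathbf{0}$
		\For {$k = 0,1,\dots$}
			\State $\by_k = (1-\delta_k)\bx_k + \delta_k \bv_k$
			\State $\bth_{k+1} = (1-\delta_k)\bth_k + \delta_k \nabla f(\by_k)$
			\State $\bv_{k+1} \in \argmin_{\bx \in \cX} \langle \bth_{k+1}, \bx \rangle$
			\State $\bx_{k+1} = (1-\delta_k)\bx_k + \delta_k \bv_{k+1}$
		\EndFor
	\end{algorithmic}
\end{algorithm}

AFW is listed in Alg.~\ref{alg.afw}, where ties in the FW step (Line 5) may be broken arbitrarily. The points $\bx_k$, $\by_k$ and $\bv_k$ stay in $\cX$. Define the weights and the \textit{accumulated gradient}
\begin{align*}
	A_k := \frac{(k+1)(k+2)}{2}, \qquad a_k := A_{k+1} - A_k = \delta_k A_{k+1}, \qquad \bs_k := A_k \bth_k .
\end{align*}
Then $A_0 = 1$, $\bs_0 = \mathbf{0}$, $A_{k+1}\delta_k^2 \leq 2$, and the updates give
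\begin{align}\label{eq.updates}
	\bs_{k+1} = \bs_k + a_k \nabla f(\by_k), \qquad A_{k+1}\bx_{k+1} = A_k \bx_k + a_k \bv_{k+1}, \qquad \bx_{k+1} - \by_k = \delta_k(\bv_{k+1} - \bv_k).
\end{align}
By the FW step (or by $\bs_0 = \mathbf{0}$ when $k=0$), we also have
\begin{align}\label{eq.opt}
	\langle \bs_k, \bx - \bv_k \rangle \geq 0, \quad \forall\, \bx \in \cX, ~\forall\, k \geq 0.
\end{align}

\section{Connections between curvature and regularization}\label{sec.conn}

All our results follow from one inequality. It charges iteration $k$ with the error
\begin{align*}
	e_k := L\|\bv_{k+1} - \bv_k\|^2 - \langle \bs_k, \bv_{k+1} - \bv_k \rangle.
\end{align*}
Note that $e_k \leq LD^2$, by \eqref{eq.opt} and Assumption \ref{as.3}.

\begin{lemma}\label{lem.main}
	For every $k \geq 0$ and every $\bu \in \mathbb{R}^d$, feasible or not, AFW satisfies
	\begin{align}\label{eq.main}
		A_k \big[ f(\bx_k) - f(\bu) \big] + \langle \bs_k, \bu - \bv_k \rangle \leq f(\bx_0) - f(\bu) + \sum_{\tau=0}^{k-1} e_\tau .
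	\end{align}
\end{lemma}

\textbf{The ball as a regularizer.} In AGM, the first term of $e_k$ is paid for by a quadratic regularizer with weight of order $L$. AFW has no explicit regularizer. On the ball $\{\bx \mid \|\bx\| \leq \frac{D}{2}\}$, however, whenever $\bs_k \neq \mathbf{0}$ the FW step returns
\begin{align}\label{eq.closed}
	\bv_k = -\frac{D}{2}\frac{\bs_k}{\|\bs_k\|},
\end{align}
which is also the unconstrained minimizer of $\langle \bs_k, \bx\rangle + \frac{\|\bs_k\|}{D}\|\bx\|^2$. The ball thus supplies a regularizer with weight $\|\bs_k\|/D$, and we will see that $e_k \leq 0$ when this weight is at least $L$.

\section{AFW benefits from curvature}\label{sec.afw}

\subsection{Convergence on general constraint sets}

Choosing $\bu = \bx^*$ in Lemma \ref{lem.main} and dropping the inner product by \eqref{eq.opt} gives
\begin{align}\label{eq.general}
	A_k h_k \leq h_0 + \sum_{\tau=0}^{k-1} e_\tau .
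\end{align}
Since $e_\tau \leq LD^2$, it follows that $h_k \leq \frac{2h_0}{(k+1)(k+2)} + \frac{2LD^2}{k+2}$. This is Theorem 2 of \citet{li2020}.

\subsection{Acceleration on an active norm ball}

For a faster rate, the sum in \eqref{eq.general} has to stop growing. The remaining hypothesis of \eqref{eq.old} ensures this.

\begin{assumption}\label{as.4}
	(Active Constraint.) There is a $G>0$ with $\|\nabla f(\bx^*)\|^2 \geq G$.
\end{assumption}

Under Assumption \ref{as.4}, a gradient step from $\bx^*$ reaches a point $\bu$ where $f$ is strictly below its minimum over $\cX$. For this $\bu$, the first term of \eqref{eq.main} grows like $k^2$, while the right side grows at most like $k$. Only a long $\bs_k$ can make up the difference. Quantifying this gives the main result.

\begin{theorem}\label{thm.main}
	Let Assumptions \ref{as.1} -- \ref{as.4} hold with $\cX = \{\bx \mid \|\bx\| \leq \frac{D}{2}\}$, and set $T := \big\lceil 1 + \frac{4L^2D^2}{G} \big\rceil$. Then AFW satisfies
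	\begin{align*}
		f(\bx_k) - f(\bx^*) \leq \frac{2\big( f(\bx_0) - f(\bx^*) \big) + 2LD^2 \min\{k, T\}}{(k+1)(k+2)}, \quad \forall\, k \geq 0.
	\end{align*}
\end{theorem}

\textbf{Comparison with \eqref{eq.old}.} The two arguments of $\min\{k,T\}$ give the two branches of \eqref{eq.old}, with $C = 0$. The initial term $\frac{2h_0}{(k+1)(k+2)}$ also appears in both bounds proved by \citet{li2020}, who absorb it in the $\cO$ notation. It is unavoidable, because it equals $h_k$ when $f$ is linear. Their proof takes $G = \|\nabla f(\bx^*)\|^2$. With that choice, \eqref{eq.sandwich} gives $h_0 \leq \sqrt{G}D + \frac{LD^2}{2}$, so our whole numerator is bounded in terms of $L$, $D$ and $G$.

\textbf{Other norm balls.} Lemma \ref{lem.main} also covers the extensions in Appendix C of \citep{li2020}. There, the condition in iii) below is imposed for every $p \in (1,\infty)$ other than $2$, and the resulting rate has a logarithmic factor.

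\begin{theorem}\label{thm.lp}
	Let Assumptions \ref{as.1} -- \ref{as.4} hold with $\cX = \{\bx \mid \|\bx\|_p \leq R\}$. Then AFW satisfies $h_k = \cO(\frac{1}{k^2})$, with a problem dependent constant, in each of the following cases: i) $p=1$, and $\nabla f(\bx^*)$ has a unique entry of largest magnitude; ii) $1<p<6$; iii) $6 \leq p < \infty$, and $\nabla f(\bx^*)$ has no zero entry.
\end{theorem}

\section{Conclusions}

On an active $\ell_2$ norm ball, AFW accumulates error only during its first $\lceil 1 + 4L^2D^2/G \rceil$ iterations. Afterwards, the curvature of the ball does the job of the regularizer in AGM. This view reduces the acceleration theorem of \citet{li2020} to one lemma used twice, and removes its logarithmic factor.

\newpage
\appendix
\begin{center}
{\Large \bf Appendix}
\end{center}

\section{Proofs for Section \ref{sec.conn}}\label{apdx.lemma}

\begin{proof}[Proof of Lemma \ref{lem.main}]
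	Let $E_k$ be the left side of \eqref{eq.main}. Since $E_0 = f(\bx_0) - f(\bu)$, it suffices to show $E_{k+1} \leq E_k + e_k$. With the affine function $l(\bx) := f(\by_k) + \langle \nabla f(\by_k), \bx - \by_k \rangle$, we have
	\begin{align*}
		A_{k+1} f(\bx_{k+1}) - L\|\bv_{k+1} - \bv_k\|^2
		& \stackrel{(a)}{\leq} A_{k+1}\, l(\bx_{k+1}) \\
		& \stackrel{(b)}{=} A_k\, l(\bx_k) + a_k\, l(\bu) + \langle \bs_{k+1} - \bs_k, \bv_{k+1} - \bu \rangle \\
		& \stackrel{(c)}{\leq} A_k f(\bx_k) + a_k f(\bu) + \langle \bs_{k+1} - \bs_k, \bv_{k+1} - \bu \rangle
	\end{align*}
	where (a) uses the upper bound in \eqref{eq.sandwich}, the last identity in \eqref{eq.updates}, and $A_{k+1}\delta_k^2 \leq 2$; (b) uses the first two identities in \eqref{eq.updates}; and (c) uses $l \leq f$ on $\mathbb{R}^d$. Adding $\langle \bs_{k+1}, \bu - \bv_{k+1} \rangle - A_{k+1} f(\bu)$ to both sides gives
	\begin{equation*}
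		E_{k+1} - L\|\bv_{k+1} - \bv_k\|^2 \leq A_k \big[ f(\bx_k) - f(\bu) \big] + \langle \bs_k, \bu - \bv_{k+1} \rangle = E_k - \langle \bs_k, \bv_{k+1} - \bv_k \rangle. \qedhere
	\end{equation*}
\end{proof}

\section{Proofs for Section \ref{sec.afw}}\label{apdx.thm}

\begin{proof}[Proof of Theorem \ref{thm.main}]
	By \eqref{eq.general} and $e_k \leq LD^2$, it suffices to show that $e_k \leq 0$ for all $k \geq T$. This follows from two implications.

	\textit{Step 1: if $\|\bs_k\| \geq LD$, then $e_k \leq 0$.} By \eqref{eq.closed}, we have $\|\bv_{k+1}\| \leq \frac{D}{2} = \|\bv_k\|$, and hence
	\begin{align*}
		\|\bv_{k+1} - \bv_k\|^2 \leq \langle -2\bv_k, \bv_{k+1} - \bv_k \rangle = \frac{D}{\|\bs_k\|} \langle \bs_k, \bv_{k+1} - \bv_k \rangle \leq \frac{1}{L} \langle \bs_k, \bv_{k+1} - \bv_k \rangle.
	\end{align*}

	\textit{Step 2: if $\|\bs_k\| < LD$, then $k < T$.} Let $g := \|\nabla f(\bx^*)\|$ and $\bu := \bx^* - \frac{1}{L}\nabla f(\bx^*)$. The upper bound in \eqref{eq.sandwich} gives $f(\bx^*) - f(\bu) \geq \frac{g^2}{2L}$ and $h_0 \leq gD + \frac{LD^2}{2}$, while \eqref{eq.opt} gives $\langle \bs_k, \bv_k - \bu \rangle \leq \langle \bs_k, \bx^* - \bu \rangle < gD$. Since $f(\bx_k) \geq f(\bx^*)$, Lemma \ref{lem.main} yields
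	\begin{align*}
		(A_k - 1)\frac{g^2}{2L} \leq (A_k - 1)\big[ f(\bx^*) - f(\bu) \big] \leq \langle \bs_k, \bv_k - \bu \rangle + h_0 + kLD^2 < 2gD + \Big(k + \frac{1}{2}\Big) LD^2 .
	\end{align*}
	Multiply by $4L/g^2$, put $\rho := LD/g$, and use $8\rho \leq 2 + 8\rho^2$ to obtain
	\begin{align*}
		k(k+3) < 8\rho + (4k+2)\rho^2 \leq 2 + (4k+10)\rho^2 \leq (k+3)(1 + 4\rho^2).
	\end{align*}
	Therefore $k < 1 + 4\rho^2 \leq T$, where the last inequality holds because $g^2 \geq G$.
\end{proof}

\section{Extension to other norm balls}\label{apdx.lp}

This appendix is not needed for Theorem \ref{thm.main}.

\begin{proof}[Proof of Theorem \ref{thm.lp}]
	By \eqref{eq.general}, it suffices to bound $e_k$ from above by a summable sequence for all large $k$.

	We first show that $\bw_k := \bth_k - \nabla f(\bx^*)$ tends to $\mathbf{0}$. Each $\bth_k$ is a convex combination of $\mathbf{0}$ and gradients at points of $\cX$, so the sequences $\bth_k$ and $\bu_k := \bx^* + \frac{1}{L}\bw_k$ are bounded. From $f(\bx_k) \geq f(\bx^*)$, \eqref{eq.sandwich} and \eqref{eq.opt}, we get
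	\begin{align*}
		f(\bx_k) - f(\bu_k) + \langle \bth_k, \bu_k - \bv_k \rangle \geq -\frac{\langle \nabla f(\bx^*), \bw_k \rangle}{L} - \frac{\|\bw_k\|^2}{2L} + \frac{\langle \bth_k, \bw_k \rangle}{L} = \frac{\|\bw_k\|^2}{2L}.
	\end{align*}
	By Lemma \ref{lem.main} with $\bu = \bu_k$, the left side is at most $\big(f(\bx_0) - f(\bu_k) + kLD^2\big)/A_k$, which tends to $0$. Hence $\bth_k \to \nabla f(\bx^*) \neq \mathbf{0}$. For $p>1$, define $q$ by $\frac{1}{p} + \frac{1}{q} = 1$.

	\textit{Case 1: $p \leq 2$ or $p \geq 6$.} Here we use the continuity of the FW step, as in \citep{rector2019,kerdreux2021}. For $\bth$ near $\nabla f(\bx^*)$, the minimizer $\bv(\bth)$ of $\langle \bth, \cdot \rangle$ over $\cX$ is unique and Lipschitz in $\bth$. Indeed, when $p=1$, it is determined by the position and sign of the entry of $\bth$ with largest magnitude, so it is constant near $\nabla f(\bx^*)$. When $p>1$, the equality case of H\"older's inequality gives
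	\begin{align*}
		[\bv(\bth)]_i = -R\, \frac{{\rm sgn}(\theta_i)\, |\theta_i|^{q-1}}{\|\bth\|_q^{q-1}}.
	\end{align*}
	This map is locally Lipschitz at every $\bth$ without zero entries, and at every $\bth \neq \mathbf{0}$ if $p \leq 2$. Consequently, for large $k$,
	\begin{align*}
		\|\bv_{k+1} - \bv_k\| = \cO\big( \|\bth_{k+1} - \bth_k\| \big) = \cO\big( \delta_k \|\nabla f(\by_k) - \bth_k\| \big) = \cO(1/k).
	\end{align*}
	Thus $e_k \leq L\|\bv_{k+1} - \bv_k\|^2 = \cO(1/k^2)$, which is summable.

	\textit{Case 2: $2<p<6$.} The inequality of \citet{clarkson1936} states that, for $p \geq 2$ and all $\bx, \by \in \mathbb{R}^d$,
	\begin{align*}
		\Big\| \frac{\bx + \by}{2} \Big\|_p^p + \Big\| \frac{\bx - \by}{2} \Big\|_p^p \leq \frac{\|\bx\|_p^p + \|\by\|_p^p}{2}.
	\end{align*}
	With $\mathbf{m} := \frac{1}{2}(\bv_k + \bv_{k+1})$, it gives $2^{-p}\|\bv_{k+1} - \bv_k\|_p^p \leq R^p - \|\mathbf{m}\|_p^p \leq pR^{p-1}(R - \|\mathbf{m}\|_p)$. Let $r_k := \|\bv_{k+1} - \bv_k\|$. Using $\langle \bs_k, \bv_k \rangle = -R\|\bs_k\|_q$ and H\"older's inequality, we find
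	\begin{align*}
		\langle \bs_k, \bv_{k+1} - \bv_k \rangle = 2\langle \bs_k, \mathbf{m} - \bv_k \rangle \geq 2A_k\|\bth_k\|_q \big( R - \|\mathbf{m}\|_p \big) \geq c\,k^2 r_k^p
	\end{align*}
	for some $c>0$ and all large $k$, where the last step uses $\bth_k \to \nabla f(\bx^*) \neq \mathbf{0}$ and the equivalence of norms. So $e_k \leq L r_k^2 - c\,k^2 r_k^p$, and this is positive only if $r_k^{p-2} < L/(ck^2)$. It follows that $e_k \leq L\big(L/(ck^2)\big)^{2/(p-2)}$, which is summable because $\frac{4}{p-2} > 1$.
\end{proof}

\end{document}
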